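# ON THE NON-INTEGER EIGENVALUES OF SUMS OF ORTHOGONAL PROJECTIONS WITH APPLICATIONS TO ADDITIVE SCHWARZ METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of commuting orthogonal projections has integer spectrum. We ask how much of this survives when the projections $P_1,\dots,P_n$ do not commute and information is available only about pairs. If the commutators have finite rank, we prove that the sum has at most $\sum_{i<j}\operatorname{rank}[P_i,P_j]$ non-integer eigenvalues, counted with multiplicity. The bound is attained for every $n$ and all possible values of the ranks. It gives a sharp bound on the number of conjugate gradient steps, in exact arithmetic, for the additive Schwarz method with exact subspace solvers. If the commutators are only compact, we prove that the distances of the eigenvalues from the integers are weakly log-majorized by $C^n$ times the singular values of the commutators, where $C$ is an absolute constant.

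**AMS subject classifications:** 65F10, 65N55, 15A18, 47B47, 34M35

**Keywords:** Orthogonal Projections, Additive Schwarz Method, Finite Termination, Commutators, Monodromy.

## 1. Introduction

Additive Schwarz methods precondition a symmetric, positive definite problem by solving it independently on subspaces $V_1,\dots,V_n$. The preconditioned operator is the sum $S=P_1+\dots+P_n$ of the orthogonal projections onto these subspaces. Most of the theory estimates the two ends of the spectrum of $S$, although the conjugate gradient method responds to all of it.

For two subspaces $U$ and $V$, Bjørstad and Mandel [4] described the whole spectrum. They isolated subspaces $U_b\subset U$ and $V_b\subset V$, which in domain decomposition consist of discrete harmonic extensions of interface data. Outside $U_b\oplus V_b$ the eigenvalues are integers. The number of conjugate gradient steps is therefore limited by the size of the interface, however large the subspaces are.

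With $n$ subspaces, every pair still has its interface spaces, of a common dimension $b_{ij}$. Do these numbers limit the number $N(S)$ of non-integer eigenvalues of the whole sum in the same way? We show that they do. If all $b_{ij}$ are finite, then

$$N(S)\le 2\sum_{i<j}b_{ij}=\sum_{i<j}\operatorname{rank}[P_i,P_j], \tag{1.1}$$

and equality can hold for any prescribed $b_{ij}$. Nothing is assumed about the relative position of three or more subspaces.

The argument for two subspaces, like the canonical form of Halmos [13], splits off the part of the space on which the projections commute. This cannot give (1.1). We exhibit $n$ projections in dimension $2^n-2$ that have all $b_{ij}=1$ and no common eigenvector. There is then nothing to split off, and yet all but $n(n-1)$ eigenvalues of the sum are integers.

We derive (1.1) from a stronger inequality for arbitrary idempotent matrices. Its closest predecessor that we know of is Brown's diagonalizability theorem for left regular bands [5], which extends work of Bidigare, Hanlon and Rockmore [3]. That theorem implies that a sum of idempotents, each of which preserves the ranges of the others, is diagonalizable with integer eigenvalues. This is the case of our inequality in which the error term vanishes.

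Almost commuting matrices in the rank metric were studied by Elek and Grabowski [11] and by Bauer, Blachar and Greenfeld [2]. For fixed $n$, their stability theorems imply that $N(S)$ is a small fraction of the dimension if the commutator ranks are a sufficiently small fraction. The proof in [2, Section 5] also splits off a subspace on which the relations hold exactly, so it meets the obstacle just described.

In the operator norm, almost commuting projections were treated by Chao, Reichardt, Sutherland and Vidick [6]. Norm estimates for $e^{2\pi\mathrm iS}-I$ also follow from the error formula for the Trotter product [7]. That formula integrates over continuous families of conjugates of the commutators, so it gives no direct control of ranks or of Schatten $p$-norms with $p<1$. Our second main result covers all $p>0$, with a constant exponential in $n$. For two projections with a commutator in a Schatten class, see [1].

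Section 2 introduces the interface spaces. In Section 3 we prove (1.1), and in Section 4 we show that it is sharp. Section 5 treats compact commutators, and Section 6 interprets the results for finite element spaces.

## 2. The additive method and the interface spaces

Let $H$ be a real or complex Hilbert space, let $V_1,\dots,V_n$ be closed subspaces, $n\ge2$, and let $P_j$ be the orthogonal projection onto $V_j$. Put $S=\sum_jP_j$. Eigenvalues are counted with multiplicity unless we say otherwise.

In the additive method, the inner product is the bilinear form of the problem to be solved, and $H=\sum_jV_j$. If $e_0$ is the initial error, then the error after $m$ preconditioned conjugate gradient steps is

$$e_m=p(S)e_0, \tag{2.1}$$

where $p$ minimizes $\|p(S)e_0\|$ among the polynomials of degree at most $m$ with $p(0)=1$.

For $i\ne j$, define

$$U_{ij}=V_j\ominus\big((V_j\cap V_i)\oplus(V_j\cap V_i^\perp)\big),\qquad b_{ij}=\dim U_{ij},\qquad T_{ij}=(I-P_j)P_iP_j .$$

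Thus $U_{ij}$ is the space $U_b$ of [4] for the pair $U=V_j$, $V=V_i$. We also put

$$D_j=\{x\in V_j:\ P_ix\in V_j\ \text{ for all } i\},\qquad c_j=\dim (V_j/D_j). \tag{2.2}$$

The first lemma collects elementary facts about pairs.

**LEMMA 2.1.** *We have $\operatorname{rank}[P_i,P_j]=2b_{ij}$, and so $b_{ij}=b_{ji}$. If $[P_i,P_j]$ is compact, its nonzero singular values are those of $T_{ij}$ and $T_{ji}$ taken together. If all $b_{ij}$ are finite, then*

$$c_j=\dim\sum_{i\ne j}U_{ij}\le\sum_{i\neq j}b_{ij}. \tag{2.3}$$

*Proof.* Let $x\in V_j$. Writing $x=P_ix+(I-P_i)x$, we see that $P_ix\in V_j$ if and only if $x\in(V_j\cap V_i)\oplus(V_j\cap V_i^\perp)$. Hence the kernel of $T_{ij}$ in $V_j$ is $V_j\ominus U_{ij}$. This gives $\operatorname{rank}T_{ij}=b_{ij}$, and intersecting the kernels over $i$ gives (2.3).

Next, $[P_i,P_j]=T_{ij}-T_{ij}^*$, and the two terms are the off-diagonal blocks for the decomposition $H=V_j\oplus V_j^\perp$. So the commutator has twice the rank of $T_{ij}$, and in the compact case it has each nonzero singular value of $T_{ij}$ twice. The same holds with $i$ and $j$ interchanged. ∎

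**LEMMA 2.2.** *If all $b_{ij}$ are finite, there is a finite dimensional subspace $Y$, invariant under every $P_j$, such that the $P_j$ commute on $Y^\perp$.*

*Proof.* Let $R$ be the sum of the ranges of the commutators. Let $Y$ be the sum of the $2^n$ spaces $P_{i_1}\cdots P_{i_s}R$ with $s\geq0$ and $i_1<\dots<i_s$.

We show by induction on length that $wR\subset Y$ for every product $w$ of the projections. If $r\in R$, interchanging two adjacent factors of $w$ changes $wr$ by an element of $w'R$, with $w'$ shorter than $w$. We may therefore sort the factors, after which repeated factors collapse.

Thus $Y$ is invariant, and so is $Y^\perp$. Each commutator maps $Y^\perp$ into $Y^\perp\cap R=\{0\}$. ∎

Lemma 2.2 bounds $N(S)$ by $2^n$ times the right-hand side of (1.1). We now remove the factor $2^n$.

## 3. The number of non-integer eigenvalues

Up to and including Theorem 3.3, $H$ is finite dimensional and $P_j$ is any idempotent with range $V_j$, orthogonal or not. We keep the definitions (2.2).

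We first rearrange the subspaces into a chain. For $k\in\mathbf Z$, let $F_k^0=H$ if $k\le0$ and $F_k^0=\{0\}$ if $k>0$. Then define

$$F_k^m=F_k^{m-1}+\big(F_{k-1}^{m-1}\cap V_m\big),\qquad m=1,\dots,n. \tag{3.1}$$

This is insertion sort, with sum and intersection in place of maximum and minimum. It is also an instance of the addition of filtrations; see [9]. For coordinate subspaces, $F_k^m$ is spanned by the basis vectors that belong to at least $k$ of $V_1,\dots,V_m$.

Let $G_k^m$ be the spaces obtained by the same recursion from $D_1,\dots,D_n$.

**LEMMA 3.1.** *For $0\le m\le n$, the spaces $F_k^m$ and $G_k^m$ decrease with $k$, equal $H$ for $k\le0$, and vanish for $k>m$. Moreover,*

$$\sum_{k\ge1}\dim F_k^m=\sum_{j\le m}\dim V_j,\qquad \sum_{k\ge1}\dim G_k^m=\sum_{j\le m}\dim D_j, \tag{3.2}$$

*and*

$$G_k^m\subset F_k^m,\qquad P_iG_k^m\subset F_k^m,\quad i=1,\dots,n. \tag{3.3}$$

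*Proof.* The first assertions follow from (3.1) by induction on $m$. Since $F_k^{m-1}\subset F_{k-1}^{m-1}$, we have

$$\dim F_k^m=\dim F_k^{m-1}+\dim(F_{k-1}^{m-1}\cap V_m)-\dim(F_k^{m-1}\cap V_m).$$

When we sum over $k\ge1$, the last two terms telescope to $\dim V_m$. The same computation applies to $G_k^m$, which proves (3.2).

Finally, a linear map that takes $D_j$ into $V_j$ for every $j$ takes $G_k^m$ into $F_k^m$, again by induction on $m$. By (2.2), the identity and all the $P_i$ are such maps. ∎

The main point is that subtracting $kI$ from the sum of the projections improves (3.3) by one step in the chain.

**LEMMA 3.2.** *Let $S_m=P_1+\dots+P_m$ and $S_0=0$. Then*

$$(S_m-kI)\,G_k^m\subset F_{k+1}^m,\qquad 0\le m\le n,\quad k\in\mathbf Z. \tag{3.4}$$

*Proof.* For $m=0$, the left-hand side is zero if $k\ge0$, and the right-hand side is $H$ if $k<0$. Assume (3.4) for $m-1$ and all $k$. We treat the two summands of $G_k^m$ separately.

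Let $x\in G_k^{m-1}$. By the induction hypothesis and (3.3),

$$(S_m-kI)x=(S_{m-1}-kI)x+P_mx\in F_{k+1}^{m-1}+\big(F_k^{m-1}\cap V_m\big)=F_{k+1}^m .$$

Now let $x\in G_{k-1}^{m-1}\cap D_m$. Then $P_mx=x$, so

$$(S_m-kI)x=\big(S_{m-1}-(k-1)I\big)x .$$

This vector lies in $F_k^{m-1}$ by the induction hypothesis. It also lies in $V_m$, because $x$ and all the $P_ix$ do. Hence it belongs to $F_k^{m-1}\cap V_m\subset F_{k+1}^m$. ∎

**THEOREM 3.3.** *Let $P_1,\dots,P_n$ be idempotents on a finite dimensional real or complex vector space $H$, with sum $S$, and let $c_j$ be given by (2.2). Then*

$$\sum_{k=0}^n\dim\ker(S-kI)\ \ge\ \dim H-\sum_{j=1}^nc_j .$$

*Proof.* By Lemma 3.2,

$$\dim\ker(S-kI)\ge\dim G_k^n-\dim F_{k+1}^n . \tag{3.5}$$

Sum over $k=0,\dots,n$, and use $G_0^n=H$ and (3.2). ∎

The proof also estimates the individual multiplicities. The numbers $\dim F_k^n-\dim F_{k+1}^n$ add up to $\dim H$ and depend only on the ordered list of subspaces, not on the choice of projections onto them. By (3.5), the multiplicities of $0,1,\dots,n$ fall short of these numbers by at most $\sum_jc_j$ in total.

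We return to orthogonal projections on a Hilbert space of any dimension.

**THEOREM 3.4.** *Let $P_1,\dots,P_n$ be orthogonal projections whose commutators have finite rank. Then the spectrum of $S$ is finite, and*

$$N(S)\ \le\ \sum_{j=1}^n\dim\sum_{i\ne j}U_{ij}\ \le\ 2\sum_{i<j}b_{ij}\ =\ \sum_{i<j}\operatorname{rank}[P_i,P_j].$$

*Proof.* Take $Y$ from Lemma 2.2. On $Y^\perp$ the projections commute, so the spectrum of $S$ there lies in $\{0,\dots,n\}$. The spaces $V_j$ and $D_j$ split along $Y\oplus Y^\perp$, and their parts in $Y^\perp$ coincide. Restriction to $Y$ therefore leaves $c_j$ unchanged. Apply Theorem 3.3 on $Y$, and then Lemma 2.1. ∎

**COROLLARY 3.5.** *If in addition $H=\sum_jV_j$, the iteration (2.1) reaches the exact solution in at most*

$$n+\sum_jc_j\ \le\ n+2\sum_{i<j}b_{ij}$$

*steps. The term $n$ may be replaced by the integer part of $\|S\|$.*

*Proof.* The kernel of $S$ is $\bigcap_jV_j^\perp=\{0\}$, so the integer eigenvalues lie in $[1,\|S\|]\subset[1,n]$. Hence some polynomial of at most the stated degree vanishes on the spectrum and equals one at zero. ∎

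**COROLLARY 3.6.** *Under the assumptions of Theorem 3.4, let $\omega_1,\dots,\omega_n$ be positive integers. Then $N(\sum_j\omega_jP_j)\le\sum_j\omega_jc_j$.*

*Proof.* List each $V_j$ exactly $\omega_j$ times. This does not change the spaces $D_j$. ∎

## 4. Sharpness of the bounds

The simplest extremal configurations are assembled from pairs of lines.

**THEOREM 4.1.** *Let $n\ge2$, and let nonnegative integers $b_{ij}$, $i<j$, be given. There are subspaces with these interface dimensions, spanning a finite dimensional space $H$, for which equality holds in (1.1) and the iteration (2.1) needs exactly $n+2\sum_{i<j}b_{ij}$ steps for some initial error.*

*Proof.* Let $H$ be an orthogonal sum of $n$ lines and $\sum_{i<j}b_{ij}$ planes. Put the $k$-th line into $V_1,\dots,V_k$ and into no other subspace. Assign $b_{ij}$ planes to each pair $i<j$. In each of these planes choose two lines at an angle $\theta\in(0,\pi/2)$, and put one into $V_i$ and the other into $V_j$. Use a different angle in every plane.

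The interface dimensions are as prescribed. The eigenvalues of $S$ are $1,\dots,n$ and the non-integers $1\pm\cos\theta$, and they are all distinct. If $e_0$ has a nonzero component along each eigenvector, then $p(S)e_0=0$ forces $p$ to vanish at all of them. ∎

For $n=2$, this count is one larger than the one stated in [4, Corollary 4.9]. The additional step can be needed when the eigenvalues $1$ and $2$ are both present.

In Theorem 4.1 the integer eigenvalues come from common eigenvectors of the projections. The next example shows that this is not the general mechanism.

**THEOREM 4.2.** *For every $n\ge2$, there are $n$ subspaces spanning a space $H$ of dimension $2^n-2$ such that all $b_{ij}=1$, the projections have no common eigenvector, and $N(S)=n(n-1)$.*

*Proof.* Consider the Euclidean space with orthonormal basis $e_A$, indexed by the nonempty subsets $A\subset\{1,\dots,n\}$. Let $H$ be the hyperplane of vectors whose coordinates sum to zero. Let $V_i$ consist of the vectors in $H$ supported on the sets that contain $i$. Each vector $e_A-e_{\{1,\dots,n\}}$ lies in some $V_i$, so $H=\sum_iV_i$. We have

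$$P_i=E_i-2^{1-n}w_iw_i^T,\qquad w_i=\sum_{A\ni i}e_A,$$

where $E_i$ is the coordinate projection onto the sets containing $i$. For $i\neq j$ and $x\in V_j$, it follows that $P_ix\in V_j$ if and only if $w_i^Tx=0$. This condition fails for $x=e_{\{i,j\}}-e_{\{j\}}$, so $b_{ij}=1$.

Suppose that $x\in H$ satisfies $P_jx=x$ for $j\in J$ and $P_ix=0$ for $i\notin J$. If $J$ is empty, then $x\perp H$ and $x=0$. Otherwise $x$ is supported on the sets containing $J$. For $i\notin J$, the equation $P_ix=0$ says that $x$ is constant on the sets containing $i$, and the set $\{i\}$ shows that the constant is zero. So $x$ is a multiple of $e_J$, and $x\in H$ gives $x=0$. Thus there is no common eigenvector.

To find the non-integer eigenvalues, put

$$y_k(\xi)=\sum_{|A|=k}\Big(\sum_{i\in A}\xi_i\Big)e_A,\qquad 0\ne\xi\in\mathbf R^n,$$

so that $\sum_ky_k(\xi)=\sum_i\xi_iw_i$. Counting subsets gives $w_i^Ty_k(\xi)=2^{n-1}a_k\xi_i$ in each of the following cases:

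$$\begin{aligned}
&\text{(a)}\quad \textstyle\sum_i\xi_i=0, && a_k=2^{1-n}\tbinom{n-2}{k-1}, && 1\le k\le n-1;\\
&\text{(b)}\quad \xi=(1,\dots,1), && a_k=2^{1-n}k\tbinom{n-1}{k-1}, && 1\le k\le n.
\end{aligned}$$

In case (a), $y_n(\xi)=0$. In both cases $y_k(\xi')^Ty_k(\xi)=2^{n-1}a_k\,\xi'^T\xi$ for every $\xi'$. So the listed vectors $y_k=y_k(\xi)$ are nonzero and mutually orthogonal, and they satisfy

$$Sy_k=ky_k-a_k\sum_ly_l .$$

The eigenvalues of $S$ on their span are therefore the roots of

$$f(\mu):=\sum_k\frac{a_k}{k-\mu}=1 .$$

There is a root strictly between any two consecutive poles. In case (b), this gives $n-1$ non-integer roots. In case (a), it gives $n-2$, and there is one more in $(0,1)$ because $f(0)\le\sum_ka_k=1/2$.

Let $\xi$ run through an orthogonal basis of $\mathbf R^n$ that contains $(1,\dots,1)$. We obtain $n$ mutually orthogonal invariant subspaces, each carrying $n-1$ non-integer eigenvalues. The corresponding eigenvectors lie in the range of $S$, and hence in $H$. Thus $N(S)\ge n(n-1)$, and (1.1) gives equality. ∎

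The equality of the weights is essential in (1.1). Take a space with orthonormal basis $e_t$, $0\le t<2^{n-1}$. For $j<n$, let $V_j$ be spanned by those $e_t$ for which $2^{j-1}$ occurs in the binary expansion of $t$, and put $\omega_j=2^{j-1}$. Let $V_n$ be spanned by $\sum_te_t$, and put $\omega_n=1$. The commutator ranks add up to $2(n-1)$, and all $c_j=1$.

Now $\sum_j\omega_jP_j=\operatorname{diag}(t)+P_n$. By strict interlacing, adding $P_n$ raises every eigenvalue of $\operatorname{diag}(t)$, and the increments add up to $\operatorname{tr}P_n=1$. So all $2^{n-1}$ eigenvalues are non-integers, and equality holds in Corollary 3.6.

## 5. The case of compact commutators

When the interface dimensions are large or infinite, it is more informative to know how fast the eigenvalues approach the integers. The intersections in (3.1) are unstable under perturbation, so we use a different argument.

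We make the $P_j$ the residues of a differential equation and compare its monodromy around a large circle with its monodromy around the individual poles. This passage from sums to products is familiar from the Deligne–Simpson problem [14]. The first substitution in the next lemma is the classical shearing transformation [8, Chapter 4].

We may assume that $H$ is complex, since complexification preserves eigenvalues and singular values. The *transport* of a linear differential equation along a path is the operator that takes the initial value of a solution to its final value.

**LEMMA 5.1.** *Let $P$ be an orthogonal projection. Let $R(\zeta)$ be an operator function, holomorphic near the closed unit disc, with $\|R(\zeta)\|\le1$ on the disc. Put $Z=PR(0)(I-P)$. Then the transport of*

$$y'=\big(\zeta^{-1}P+R(\zeta)\big)y$$

*counterclockwise around the unit circle, starting at $\zeta=1$, is*

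$$L=I+2\pi\mathrm i\,WZW^{-1},\qquad\text{where }\ \|W^{\pm1}\|\le e^{10}.$$

*Proof.* Let $Q=I-P$, and substitute $y=(Q+\zeta P)u$. This substitution is single valued and is the identity at $\zeta=1$, so it does not change $L$. It gives

$$u'=(Q+\zeta^{-1}P)R(\zeta)(Q+\zeta P)u=\big(\zeta^{-1}Z+\tilde R(\zeta)\big)u,$$

with $\tilde R$ holomorphic. On the unit circle $Q+\zeta P$ is unitary, so $\|\tilde R\|\le2$ there. By the maximum principle, the same bound holds in the disc.

On the universal cover of the punctured disc, substitute $u=(I+Z\log\zeta)v$. Since $Z^2=0$, we obtain $v'=K(\zeta)v$, where

$$K(\zeta)=(I-Z\log\zeta)\tilde R(\zeta)(I+Z\log\zeta),\qquad\|K(\zeta)\|\le2(1+|\log\zeta|)^2 .$$

We have $\int_0^12(1+|\log t|)^2dt=10$. Hence the transport of $v$ from $\varepsilon$ to $1$ along the ray $\arg\zeta=0$ converges, as $\varepsilon\to0$, to an invertible operator $W$ with $\|W^{\pm1}\|\le e^{10}$. On the ray $\arg\zeta=2\pi$, the coefficient $K$ is replaced by $E^{-1}KE$, where $E=I+2\pi\mathrm iZ$. The corresponding limit there is $E^{-1}WE$.

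Deform the unit circle into the path that runs inward along the first ray, around the circle of radius $\varepsilon$, and outward along the second ray. The transport around the small circle tends to $I$. So the transport of $v$ around the unit circle is $E^{-1}WEW^{-1}$. Since $u=v$ at the start and $u=Ev$ at the end, $L=WEW^{-1}$. ∎

Suppose now that all the commutators are compact. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the $[P_i,P_j]$, $i<j$, merged into one list. Here and below, finite lists are continued by zeros, and $s_l(\cdot)$ denotes the $l$-th singular value.

**THEOREM 5.2.** *There is an absolute constant $C$ with the following property. Let $P_1,\dots,P_n$ be orthogonal projections with compact commutators. Then the spectrum of $S$ outside $\mathbf Z$ consists of isolated eigenvalues of finite multiplicity. Their distances $\delta_1\ge\delta_2\ge\cdots$ from $\mathbf Z$ satisfy*

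$$\prod_{l=1}^m\delta_l\le\prod_{l=1}^m\big(C^n\sigma_l\big),\qquad m=1,2,\dots \tag{5.1}$$

*Proof.* Consider the equation

$$y'(z)=\sum_{j=1}^n\frac{P_j}{z-j}\,y(z). \tag{5.2}$$

For real $x\notin\{1,\dots,n\}$, let $Y^+(x)$ and $Y^-(x)$ be the transports from $0$ to $x$ through the upper and the lower half-plane, respectively. The operator $M(x)=Y^+(x)^{-1}Y^-(x)$ is locally constant in $x$. It equals $I$ for $x<1$. For $x>n$, it equals the transport $M$ along a loop that encloses all the poles counterclockwise.

*Step 1: a formula for $M-I$.* Put $\rho=1/(2n)$ and $x_j=j+\rho$. In the variable $\zeta=(z-j)/\rho$, equation (5.2) has the form in Lemma 5.1, with $P=P_j$ and

$$R(\zeta)=\rho\sum_{i\ne j}\frac{P_i}{j-i+\rho\zeta},\qquad \|R(\zeta)\|\le\frac{\rho(n-1)}{1-\rho}\le1 .$$

Hence the counterclockwise transport around $|z-j|=\rho$, starting at $x_j$, is

$$L_j=I+2\pi\mathrm i\,W_jZ_jW_j^{-1},\qquad Z_j=\rho\sum_{i\ne j}\frac{T_{ij}^*}{j-i},\qquad\|W_j^{\pm1}\|\le e^{10}.$$

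Let $A^\pm$ be the transports from $j-\rho$ to $x_j$ along the upper and the lower half of this circle. Then $Y^\pm(x_j)=A^\pm Y^\pm(j-\rho)$ and $L_j=A^-(A^+)^{-1}$. Therefore

$$M(j+\rho)-M(j-\rho)=Y^+(x_j)^{-1}(I-L_j^{-1})Y^-(x_j).$$

Summing over $j$ and using $Z_j^2=0$, we obtain

$$M-I=2\pi\mathrm i\sum_{j=1}^nY^+(x_j)^{-1}W_jZ_jW_j^{-1}Y^-(x_j). \tag{5.3}$$

*Step 2: the singular values of $M-I$.* Along a path $z(t)$, a solution of (5.2) satisfies

$$\frac{d}{dt}\|y\|^2=2\sum_i\|P_iy\|^2\,\frac{d}{dt}\log|z(t)-i| ,$$

where $i$ runs over the poles $1,\dots,n$. So the transport and its inverse have norm at most $e^\tau$, where $\tau$ is the sum of the total variations of the functions $\log|z-i|$ along the path.

We use the polygonal paths $0\to\pm\mathrm in\to x_j\pm\mathrm in\to x_j$. The horizontal segment has length at most $n+1$ and distance at least $n$ from each pole, so it contributes a factor of at most $e^{n+1}$ to $e^\tau$. On the vertical segments, the distance to each pole is monotone and at most $2n$. The first of them thus contributes at most $(2n)^n/n!\le(2e)^n$. For the last one, note that

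$$\prod_{i=1}^n|x_j-i|\ge\rho\,2^{1-n}(j-1)!\,(n-j)!\ge\rho\,4^{1-n}(n-1)!,$$

so it contributes at most $n^2(8e)^n$. Thus $Y^\pm(x_j)$ and their inverses have norm at most $C_1^n$, with $C_1$ absolute.

By (5.3), $M-I=\sum_{i\ne j}X_{ij}T_{ij}^*X'_{ij}$, where $\|X_{ij}\|,\|X'_{ij}\|\le C_2^n$ and $C_2$ is absolute. This is the product of a block row, the block diagonal operator $\bigoplus_{i\ne j}T_{ij}^*$, and a block column. The row and the column have norm at most $nC_2^n$. By Lemma 2.1, the middle factor is compact with singular values $\sigma_l$. Hence $M-I$ is compact, and

$$s_l(M-I)\le n^2C_2^{2n}\sigma_l\le C^n\sigma_l . \tag{5.4}$$

*Step 3: the eigenvalues of $M-I$.* For $r>n$, the counterclockwise transport $M_r$ around $|z|=r$ is similar to $M$. With $z=re^{\mathrm i\theta}$, equation (5.2) reads $dy/d\theta=\mathrm i(S+O(1/r))y$. So $M_r\to e^{2\pi\mathrm iS}$ in norm as $r\to\infty$, and $e^{2\pi\mathrm iS}-I$ is compact. By the spectral theorem, this proves the first assertion.

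Let $\lambda\ne1$. Take a small closed disc centered at $\lambda$ that contains neither $1$ nor any spectral point of $M$ or $e^{2\pi\mathrm iS}$ other than $\lambda$. The Riesz projections of $M_r$ for this disc converge in norm to that of $e^{2\pi\mathrm iS}$, and their rank does not depend on $r$. Hence $\lambda$ has the same algebraic multiplicity for $M$ as for $e^{2\pi\mathrm iS}$.

The nonzero eigenvalues of $M-I$ are therefore the numbers $e^{2\pi\mathrm i\mu}-1$, where $\mu$ runs over the non-integer eigenvalues of $S$. They satisfy

$$|e^{2\pi\mathrm i\mu}-1|=2|\sin\pi\mu|\ge4\operatorname{dist}(\mu,\mathbf Z).$$

Weyl's inequality [12, Chapter II, §3] states that, for a compact operator, the product of the $m$ largest moduli of the eigenvalues, counted with algebraic multiplicity, is at most the product of the $m$ largest singular values. Together with (5.4), this gives (5.1). ∎

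If only $q$ of the $\sigma_l$ are nonzero, then (5.1) with $m=q+1$ gives $\delta_{q+1}=0$. So Theorem 5.2 contains a second, independent proof of (1.1). It also transfers decay rates from the pairs to the whole sum.

**COROLLARY 5.3.** *Under the assumptions of Theorem 5.2, for every $p>0$,*

$$\sum_l\delta_l^p\le C^{np}\sum_{i<j}\sum_ls_l([P_i,P_j])^p .$$

*Moreover, let $\nu\ge1$ be the number of noncommuting pairs, and let $\alpha,\beta>0$.*

*(i) If $s_l([P_i,P_j])\le\beta l^{-\alpha}$ for all $i,j,l$, then $\delta_m\le C^n\beta\,(e\nu/m)^\alpha$.*

*(ii) If $s_l([P_i,P_j])\le\beta e^{-\alpha l}$ for all $i,j,l$, then $\delta_m\le C^n\beta\,e^{-\alpha m/(2\nu)}$.*

*Proof.* For nonincreasing nonnegative sequences, inequalities between all initial products imply the corresponding inequalities between sums of $p$-th powers [12, Chapter II, §3]. This gives the first assertion.

Among the first $l$ entries of the merged list, at least $l/\nu$ come from one commutator. Thus $\sigma_l\le\beta(l/\nu)^{-\alpha}$ in case (i), and $\sigma_l\le\beta e^{-\alpha l/\nu}$ in case (ii). Now use $\delta_m\le C^n(\sigma_1\cdots\sigma_m)^{1/m}$ and $m!\ge(m/e)^m$. ∎

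We do not know whether the factor $C^n$ can be replaced by a polynomial in $n$.

## 6. An application to finite element spaces

Let $H$ be finite dimensional, with inner product $a(\cdot,\cdot)$. The restriction of $a$ to $V_i\times V_j$ has rank $\dim V_j-\dim(V_j\cap V_i^\perp)$. Hence

$$b_{ij}=\operatorname{rank}\big(a|_{V_i\times V_j}\big)-\dim(V_i\cap V_j). \tag{6.1}$$

Suppose that $K$ is a stiffness matrix and that $V_j$ is spanned by the nodal basis functions with indices in a set $I_j$. Then (6.1) becomes

$$b_{ij}=\operatorname{rank}K[I_i,I_j]-|I_i\cap I_j| ,$$

so the bounds can be read from $K$ without forming any projection.

Let $\Gamma_i$ be the set of nodes outside $I_i$ that are coupled to $I_i$ by $K$. A basis function with index outside $\Gamma_i$ lies either in $V_i$ or in $V_i^\perp$. Thus $b_{ij}\le|\Gamma_i\cap I_j|$, and by symmetry

$$N(S)\le2\sum_{i<j}\min\{|\Gamma_i\cap I_j|,\ |\Gamma_j\cap I_i|\}. \tag{6.2}$$

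For each pair, only the smaller of the two interfaces counts. In this nodal setting there is also the elementary bound $N(S)\le|\bigcup_i\Gamma_i|$, because the remaining basis functions are common eigenvectors. It can be better than (6.2) when many subdomains overlap.

Global constraints and dense terms of low rank can destroy all common eigenvectors, as Theorem 4.2 shows. Their effect on the interface dimensions is small.

**COROLLARY 6.1.** *Let $H$ be finite dimensional, and let $b_{ij}$ be the interface dimensions of $V_1,\dots,V_n$ for an inner product $a$. Let $a'$ be an inner product with $\operatorname{rank}(a'-a)\le r$, and let $H'\subset H$ have codimension $s$. Then the sum $S'$ of the $a'$-orthogonal projections onto the spaces $V_j\cap H'$ satisfies*

$$N(S')\le2\sum_{i<j}b_{ij}+(r+s)\,n(n-1).$$

*Proof.* In (6.1), the rank increases by at most $r$, and the dimension of the intersection decreases by at most $s$. Apply Theorem 3.4. ∎

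For example, let the $V_j$ be tensor products of spaces taken from nested one-dimensional finite element hierarchies, as in sparse grid methods [10]. Their $L^2$ projections commute, so all $b_{ij}=0$. Add $r$ nonnegative point penalties to the $L^2$ form, and impose $s$ linear side conditions. The resulting additive operator has at most $(r+s)\,n(n-1)$ non-integer eigenvalues, whatever the mesh sizes are.

Theorem 4.2 shows that Corollary 6.1 is attained already for commuting projections and a single side condition.
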